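# A Smoothing Neural Network That Attains the Twice-Ramanujan Sparsity Bound From Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convergence theorems for neural networks with nonconvex sparsity penalties usually end at stationarity. This paper bounds both the accuracy and the sparsity of the limit. For minimizing the condition number of a nonnegative combination of $m\times m$ positive semidefinite matrices with positive definite sum, and any integer $N>m$, we construct an explicit smooth energy. Each of its second-order stationary points has at most $N$ nonzero weights and is within the factor $((\sqrt N+\sqrt m)/(\sqrt N-\sqrt m))^2$ of the global optimum. This is the twice-Ramanujan bound of Batson, Spielman, and Srivastava. The gradient network converges to such a point from almost every admissible initial state. The results extend to all proper cones with an analytic, logarithmically homogeneous self-concordant barrier, and to box constraints, where $N$ counts the unsaturated weights. For the non-Lipschitz $l_p$ penalty, $0<p<1$, in the matrix case, a smoothing matched to $p$ gives error $\varepsilon$ with $O_p(m/\varepsilon^2)$ weights from almost every accurate start. The property of local minimizers behind this result fails for exponential smoothing and for the unsmoothed model.**

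***Index Terms*— Condition number, non-Lipschitz optimization, second-order stationary point, smoothing neural network, spectral sparsification.**

## I. Introduction

Since the work of Tank and Hopfield [2], optimization problems have been solved by networks that descend an energy. When the energy is nonconvex, the basic question is how good the final state is.

Bian and Chen [1] extended this approach to non-Lipschitz sparsity penalties and proved that the accumulation points of their smoothing neural network are stationary. Their last experiment asks how such a penalty affects the problem

$$\min\ \kappa\Big(Q_0+\sum_{i=1}^n x_iQ_i\Big)\quad\text{s.t. } x\in\mathcal X, \tag{1}$$

where the $Q_i$ are $m\times m$ positive semidefinite matrices and $\kappa$ is the condition number. With $Q_0=I$ and $\mathcal X=[0,1]^n$, they observed that an $l_p$ term removes most weights while barely changing $\kappa$. Stationarity does not explain this. Global minimization is not available either, since even the $l_2$-$l_p$ problem is strongly NP-hard [3].

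There is a natural benchmark. Let $Q_0=0$ and $\mathcal X=\mathbb R^n_+$. By the theorem of Batson, Spielman, and Srivastava [4], extended to arbitrary ranks in [5], for each $N>m$ some $x$ with at most $N$ nonzero entries is optimal up to the factor

$$\Big(\frac{\sqrt N+\sqrt m}{\sqrt N-\sqrt m}\Big)^2. \tag{2}$$

The resulting order $m/\varepsilon^2$ for accuracy $1+\varepsilon$ cannot be improved [6]. A version for two families of matrices is given in [7]. Saunderson [8] studied cones with a barrier of parameter $\nu$ and obtained $O(\nu/\varepsilon^2)$ terms under an additional condition on the barrier. As reported in [9], Liu obtained this order without that condition.

Several other constructions are related to ours. The closest in spirit is Friedland's variational approach [9], which uses a functional with two barrier terms. Reis and Rothvoss [10] exploit the separate convexity of volumes and determinants. Potential-guided walks produce sparsifiers in [11], [12], and local search with a concave term produces Kadison–Singer partitions in [13], [14]. As far as we know, none of these works gives a smooth energy all of whose second-order stationary points attain (2).

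This paper constructs such an energy. Our subject is thus the quality of every state at which a network can settle stably, rather than the existence of sparse solutions. We consider the following generalization of (1):

$$f^*=\inf_{x\in\mathcal X}f(x),\qquad f(x)=\frac{\lambda_{\max}(a(x))}{\lambda_{\min}(b(x))}, \tag{3}$$

where $a(x)=a_0+\sum_i x_ia_i$ and $b(x)=b_0+\sum_i x_ib_i$. The vectors $a_i$ and $b_i$ belong to proper cones $K_1$ and $K_2$, respectively. For fixed $e_j\in\operatorname{int}K_j$,

$$\lambda_{\max}(y)=\min\{u: ue_1-y\in K_1\},\qquad \lambda_{\min}(y)=\max\{\ell: y-\ell e_2\in K_2\}.$$

We set $f(x)=\infty$ if the denominator vanishes. We assume that $a_1,\dots,a_n\ne0$, that $\sum_{i=0}^n b_i\in\operatorname{int}K_2$, and that one of two cases holds:

- **(O)** $\mathcal X=\mathbb R^n_+$, $a_0=0$, and $b_0=0$;
- **(B)** $\mathcal X=[0,1]^n$ and $a_0\neq0$.

No randomness, incoherence, or restricted isometry is assumed.

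Two features distinguish our network from that of [1]. The smoothing parameters stay at a positive level determined by $N$, and each weight has an additional gate variable. First-order conditions then give accuracy. Second-order conditions force each unsaturated weight to carry a fixed share of a unit total, which gives sparsity. The latter step adapts the lower bound theory of Chen, Xu, and Ye [15]. Exact continuous relaxations of the $l_0$ penalty for least squares [16] use a similar balance of curvatures.

Section II collects the tools. Section III analyzes the network and then treats the $l_p$ penalty itself. Section IV gives applications.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_0$ is the number of nonzero entries. A cone is proper if it is closed, convex, pointed, and has interior points. A coordinate is *unsaturated* if it lies strictly between its bounds. In case (O), this means that it is nonzero.

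## II. Preliminary Results

*Definition 2.1:* A *$\nu$-barrier* for a proper cone $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $\infty$ at the boundary and satisfies

$$F(ts)=F(s)-\nu\log t\quad(t>0),\qquad |\nabla^3F(s)[v,v,v]|\le2\big(\nabla^2F(s)[v,v]\big)^{3/2}.$$

For example, $-\log\det$ is an analytic $m$-barrier for the positive semidefinite cone. Every proper cone in $\mathbb R^d$ has an analytic $d$-barrier, namely its universal barrier [18].

*Proposition 2.1 ([17, Theorems 5.1.6, 5.1.14, and 5.4.3]):* For $s\in\operatorname{int}K$ and $v\in K\setminus\{0\}$,

$$\langle-\nabla F(s),s\rangle=\nu,\qquad \langle-\nabla F(s),v\rangle\ge\big(\nabla^2F(s)[v,v]\big)^{1/2}>0.$$

*Definition 2.2:* Let $\mathcal B$ be a product of closed intervals, and let $E$ be $C^2$ near $z\in\mathcal B$. The point $z$ is *stationary* if $\langle\nabla E(z),z'-z\rangle\ge0$ for all $z'\in\mathcal B$. It is *second-order stationary* if, in addition, the Hessian of $E$ in the unsaturated coordinates is positive semidefinite.

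Every local minimizer is second-order stationary.

*Proposition 2.2:* Let $H$ be $C^2$ on an open set $U\subseteq\mathbb R^d$, and either analytic or definable in the real exponential field. Suppose that each solution of $\dot\xi=-\nabla H(\xi)$ starting in $U$ stays in a compact subset of $U$ for as long as it exists. Then each solution exists on $[0,\infty)$ and converges to a critical point $\xi^*$. For almost every initial point, $\nabla^2H(\xi^*)\succeq0$.

*Proof:* Global existence follows from compactness. Convergence is the theorem of Łojasiewicz [19] in the analytic case. In the definable case it is the theorem of Kurdyka [20], since the real exponential field is o-minimal [21].

The time-one map is a $C^1$ map of $U$ into itself with nonsingular derivative. For such a map, the points converging to fixed points that have an eigenvalue of modulus greater than one form a null set [22, Theorem 2]. At a critical point, the derivative is $e^{-\nabla^2H}$, which proves the last claim. ■

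## III. Main Results

Let $F_j$ be an analytic $\nu_j$-barrier for $K_j$. Fix an integer $N>\nu_2$, and put

$$\mu_j=\sqrt{\frac{\nu_j}{N}},\qquad \lambda=\frac1{N+1/2},\qquad \Gamma=\frac{1+\mu_1}{1-\mu_2}.$$

For $t\in[0,1]$, define

$$c(t)=1+\mu_1t,\qquad d(t)=1-\mu_2t,\qquad h(t)=-\frac{\log c(t)}{\mu_1}-\frac{\log d(t)}{\mu_2}.$$

Then $h(0)=0$ and

$$h'(t)=\frac{(\mu_1+\mu_2)t}{c(t)d(t)},\qquad h''(t)=\frac{\mu_1}{c(t)^2}+\frac{\mu_2}{d(t)^2}. \tag{4}$$

Each weight $x_i$ has a *gate* $\eta_i\in[0,1]$, which splits it into $x_i^-=d(\eta_i)x_i$ and $x_i^+=c(\eta_i)x_i$. For $u,\ell>0$, let

$$s_1=e_1-\frac{a(x^-)}u,\qquad s_2=\frac{b(x^+)}\ell-e_2.$$

The state $(x,\eta,u,\ell)$ is *admissible* if $x\in\mathcal X$ and $s_j\in\operatorname{int}K_j$ for $j=1,2$. For any $x\in\mathcal X$ with $f(x)<\infty$ and any $\eta$, this holds when $u$ is large and $\ell$ is small. The energy of an admissible state is

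$$E(x,\eta,u,\ell)=\log\frac u\ell+\frac{F_1(s_1)}{N\mu_1}+\frac{F_2(s_2)}{N\mu_2}+\lambda\sum_{i=1}^nh(\eta_i). \tag{5}$$

We enforce the bounds by activation functions. Put $\eta_i=\sin^2\vartheta_i$, and put $x_i=w_i^2$ in case (O) and $x_i=\sin^2w_i$ in case (B). Write $\xi=(w,\vartheta,u,\ell)$ and $H(\xi)=E(x,\eta,u,\ell)$. The network is

$$\dot\xi(t)=-\nabla H(\xi(t)) \tag{6}$$

on the open set $U$ of admissible $\xi$.

*Remark 3.1:* The first three terms of (5) are a barrier smoothing of $\log f$. When $\eta$ is the indicator of the support of $x$, the last term equals $\lambda h(1)\|x\|_0$, the limit of an $l_p$ penalty as $p\downarrow0$. The gates extend this discontinuous penalty smoothly.

We first establish global existence and convergence.

*Theorem 3.1:* Every solution of (6) starting in $U$ exists on $[0,\infty)$ and converges to a point of $U$. For almost every initial point, the limit corresponds to a second-order stationary point of $E$.

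*Proof:* Choose linear functionals that are positive on $K_j\setminus\{0\}$ and apply them to $s_j\in K_j$. This gives a constant $C$ such that every admissible state satisfies

$$\|a_0\|+\|x\|\le Cu,\qquad \ell\le C(\|b_0\|+\|x\|). \tag{7}$$

In case (B), it follows that $x$, $\ell$, and $1/u$ are bounded.

In case (O), $E$ is invariant under a common scaling of $(x,u,\ell)$. Hence

$$\frac{d}{dt}\big(\|w\|^2+2u^2+2\ell^2\big)=-4\big(\langle x,\nabla_xE\rangle+u\,\partial_uE+\ell\,\partial_\ell E\big)=0.$$

Together with (7), this again bounds $x$, $\ell$, and $1/u$ along the solution.

In both cases $s_1$ and $\ell s_2$ are therefore bounded. By logarithmic homogeneity,

$$E=\log u-(1-\mu_2)\log\ell+\frac{F_1(s_1)}{N\mu_1}+\frac{F_2(\ell s_2)}{N\mu_2}+\lambda\sum_ih(\eta_i).$$

Each term is bounded below, because the convex functions $F_j$ have affine minorants. Since $E$ is nonincreasing along the solution, each term is also bounded above. Thus $u$ and $1/\ell$ are bounded, and $s_j$ stays in a compact subset of $\operatorname{int}K_j$. By uniqueness of solutions, the angular variables cannot cross multiples of $\pi/2$. So the solution stays in a compact subset of $U$, and Proposition 2.2 applies.

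It remains to translate the conditions $\nabla H=0$ and $\nabla^2H\succeq0$. If $x_i$ or $\eta_i$ is at its lower bound, the corresponding diagonal entry of $\nabla^2H$ is twice the partial derivative of $E$. At an upper bound, it is minus twice that derivative. In the unsaturated coordinates, the activation functions are local diffeomorphisms. These facts give Definition 2.2. ■

The following theorem is the main result.

*Theorem 3.2:* Let $(x,\eta,u,\ell)$ be admissible.

1) If it is a stationary point of $E$, then

$$f(x)\le\Gamma^2f^*=\Big(\frac{\sqrt N+\sqrt{\nu_1}}{\sqrt N-\sqrt{\nu_2}}\Big)^2f^*. \tag{8}$$

Only stationarity in $(x,u,\ell)$ is needed.

2) If it is second-order stationary, then at most $N$ entries of $x$ are unsaturated. In case (O), $\|x\|_0\le N$ and $\eta$ is the indicator of the support of $x$.

*Proof:* Put

$$g_j=-\frac{\nabla F_j(s_j)}{N\mu_j},\qquad \rho_i=\frac{\langle g_1,a_i\rangle}u,\qquad \sigma_i=\frac{\langle g_2,b_i\rangle}\ell\quad(0\le i\le n).$$

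By Proposition 2.1, $g_j$ is nonnegative on $K_j$, $\langle g_j,s_j\rangle=\mu_j$, and $\rho_i>0$ for $i\ge1$. The equations $\partial_uE=\partial_\ell E=0$ read

$$\rho_0+\sum_{i=1}^nx_i^-\rho_i=1,\qquad \sigma_0+\sum_{i=1}^nx_i^+\sigma_i=1. \tag{9}$$

Combining (9) with $\langle g_j,s_j\rangle=\mu_j$ gives

$$\langle g_1,e_1\rangle=1+\mu_1,\qquad\langle g_2,e_2\rangle=1-\mu_2. \tag{10}$$

Moreover,

$$\partial_{x_i}E=d(\eta_i)\rho_i-c(\eta_i)\sigma_i\le\rho_i-\sigma_i. \tag{11}$$

1) Let $\hat x\in\mathcal X$ with $f(\hat x)<\infty$. By (11), stationarity, and (9),

$$\sum_{i=1}^n\hat x_i(\rho_i-\sigma_i)\ge\langle\nabla_xE,\hat x\rangle\ge\langle\nabla_xE,x\rangle=\sigma_0-\rho_0.$$

This says that $\langle g_1,a(\hat x)\rangle/u\ge\langle g_2,b(\hat x)\rangle/\ell$. By (10),

$$\frac{1+\mu_1}u\,\lambda_{\max}(a(\hat x))\ge\frac{1-\mu_2}\ell\,\lambda_{\min}(b(\hat x)).$$

Hence $u/\ell\le\Gamma f^*$.

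On the other hand, $x^-\ge(1-\mu_2)x$ and $x^+\le(1+\mu_1)x$. Admissibility therefore gives $\lambda_{\max}(a(x))\le u/(1-\mu_2)$ and $\lambda_{\min}(b(x))\ge\ell/(1+\mu_1)$. Thus $f(x)\le\Gamma u/\ell$, and (8) follows.

2) Let $x_i$ be unsaturated. Then $\partial_{x_i}E=0$, so

$$\pi_i:=x_i^-\rho_i=x_i^+\sigma_i>0.$$

Since $\mu_2c(t)+\mu_1d(t)=\mu_1+\mu_2$, (4) yields

$$\partial_{\eta_i}E=\lambda h'(\eta_i)-x_i(\mu_2\rho_i+\mu_1\sigma_i)=\frac{\mu_1+\mu_2}{c(\eta_i)d(\eta_i)}\,(\lambda\eta_i-\pi_i). \tag{12}$$

Stationarity in $\eta_i$ thus gives $\eta_i=\min\{1,\pi_i/\lambda\}>0$.

Suppose that $\eta_i<1$, so that $\pi_i=\lambda\eta_i$. Keep all other variables fixed and move along the curve

$$\eta_i(t)=t,\qquad x_i(t)=\frac{Ct}{c(t)d(t)},$$

where $C>0$ is chosen so that the curve passes through the given state at $t=\eta_i$. Along it, $x_i^-=Ct/c$ and $x_i^+=Ct/d$. Therefore

$$(x_i^-)'=\frac C{c^2},\quad (x_i^-)''=-\frac{2\mu_1C}{c^3},\quad (x_i^+)'=\frac C{d^2},\quad (x_i^+)''=\frac{2\mu_2C}{d^3}.$$

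At $t=\eta_i$, the identity $\pi_i=\lambda\eta_i$ gives $C\rho_i=\lambda c$ and $C\sigma_i=\lambda d$. Bounding the barrier Hessians by Proposition 2.1, we obtain

$$\begin{aligned}\frac{d^2E}{dt^2}&\le\rho_i(x_i^-)''+N\mu_1\big(\rho_i(x_i^-)'\big)^2-\sigma_i(x_i^+)''+N\mu_2\big(\sigma_i(x_i^+)'\big)^2+\lambda h''\\&=(-2\lambda+N\lambda^2+\lambda)\Big(\frac{\mu_1}{c^2}+\frac{\mu_2}{d^2}\Big)<0,\end{aligned}$$

because $N\lambda<1$. The gradient of $E$ in $(x_i,\eta_i)$ vanishes, so $d^2E/dt^2$ is the Hessian evaluated on the tangent of the curve. This contradicts second-order stationarity.

Hence $\eta_i=1$ and $\pi_i\ge\lambda$ for every unsaturated $x_i$. By (9), these $\pi_i$ sum to at most one. Their number is therefore at most $1/\lambda<N+1$.

Finally, if $x_i=0$, then $\partial_{\eta_i}E=\lambda h'(\eta_i)$, which forces $\eta_i=0$. ■

*Corollary 3.1:* From every admissible initial state whose weights are all unsaturated, (6) converges to a point satisfying (8). From almost every admissible initial state, the limit also has at most $N$ unsaturated weights.

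*Proof:* We have $\dot x_i=-4x_i\,\partial_{x_i}E$ in case (O), and $\dot x_i=-4x_i(1-x_i)\,\partial_{x_i}E$ in case (B). So an unsaturated weight stays unsaturated at finite times. It cannot converge to $0$ if $\partial_{x_i}E<0$ at the limit, because it would eventually increase. The same argument applies at the bound $1$. Thus the limit is stationary in $(x,u,\ell)$. Theorems 3.1 and 3.2 complete the proof. ■

*Remark 3.2:* Theorem 3.2 does not use analyticity, and it does not refer to the dynamics (6). It applies to any method that finds a second-order stationary point of $E$.

We now turn to the $l_p$ penalty with $0<p<1$, in the matrix case. Let $A_i\succeq0$ be $m\times m$ matrices scaled so that $\operatorname{tr}A_i=m$, and put $Y(x)=\sum_ix_iA_i$. The aim is to make $\|Y(x)-I\|$ small with few weights. Problem (1) in case (O) reduces to this task after a congruence that maps a dense solution to $I$.

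For $\mu>0$ and symmetric $Z$, define

$$\Phi(Z)=\min_{u>\|Z\|}\Big\{u+\frac{\mu^{r+1}}{2mr}\operatorname{tr}\big[(uI-Z)^{-r}+(uI+Z)^{-r}\big]\Big\},\qquad r=\frac p{1-p}. \tag{13}$$

Such power potentials come from the regularized analysis of sparsification in [23]. The point here is that the exponent is matched to the penalty.

*Proposition 3.1:* The function $\Phi$ is smooth and definable in the real exponential field, and it has the following properties.

1) $\Phi(Z)\le\|Z\|+\mu/p$. If $\Phi(Z)\le\mu/p+2\mu$, then $\|Z\|<5\mu$.

2) For each $Z$ there is $W\succeq0$ with $\operatorname{tr}W=2m$ such that, for all $A\succeq0$ with $\operatorname{tr}A=m$,

$$\nabla^2\Phi(Z)[A,A]\le\frac m{(1-p)\mu}\Big(\frac{\operatorname{tr}WA}m\Big)^{2-p}.$$

*Proof:* See Appendix A. ■

Let $\varphi$ be concave and $C^2$, with $\varphi'>0$. Consider

$$G(x)=\Phi(Y(x)-I)+\varphi\Big(\sum_{i=1}^nx_i^p\Big),\qquad x\ge0. \tag{14}$$

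We say that $x$ *passes the second-order test* if $\partial_{x_i}^2G(x)\ge0$ whenever $x_i>0$. Every local minimizer passes this test.

*Theorem 3.3:*

1) If $x$ passes the second-order test and $z=\sum_ix_i^p$, then

$$\|x\|_0\le2\|Y(x)\|\Big(\frac m{p(1-p)^2\mu\,\varphi'(z)}\Big)^{1/(2-p)}. \tag{15}$$

This includes the usual penalty, for which $\varphi$ is linear.

2) Let $0<\varepsilon<1$, and choose

$$\mu=\frac\varepsilon5,\qquad M=\frac{3600\,m}{p(1-p)^2\varepsilon^2},\qquad\alpha=M^{p-1},\qquad\varphi(z)=\frac{\mu\alpha z}{1+\alpha z}.$$

If $x$ passes the second-order test and $G(x)<\mu/p+2\mu$, then

$$\|Y(x)-I\|<\varepsilon\quad\text{and}\quad\|x\|_0\le M. \tag{16}$$

The energy condition holds whenever $G(x)\le G(x^0)$ for some $x^0\ge0$ with $\|Y(x^0)-I\|\le\varepsilon/5$.

3) With the choices in 2), put $x_i(w)=|w_i|^{2/p}$. For almost every $w(0)$ with $\|Y(x(w(0)))-I\|\le\varepsilon/5$, the network $\dot w=-\nabla_wG(x(w))$ converges to a point satisfying (16).

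*Proof:* 1) Take $W$ from Proposition 3.1 and put $\omega_i=\operatorname{tr}(WA_i)/m$. For $x_i>0$, the test and $\varphi''\le0$ give

$$\frac m{(1-p)\mu}\,\omega_i^{2-p}\ge p(1-p)\varphi'(z)\,x_i^{p-2}.$$

The exponents match, so this is a lower bound on the product $x_i\omega_i$:

$$(x_i\omega_i)^{2-p}\ge\frac{p(1-p)^2\mu\,\varphi'(z)}m.$$

Since $\sum_ix_i\omega_i=\operatorname{tr}(WY(x))/m\le2\|Y(x)\|$, (15) follows.

2) Since $0\le\varphi<\mu$, Proposition 3.1 gives both the error bound and the last assertion. In particular, $\|Y(x)\|\le2$ and $\sum_ix_i=\operatorname{tr}Y(x)/m\le2$.

Suppose that $\|x\|_0=tM$ with $t>1$. Hölder's inequality gives $z\le2(tM)^{1-p}$. Hence

$$\varphi'(z)=\frac{\mu\alpha}{(1+\alpha z)^2}\ge\frac{\mu M^{p-1}}{9t^{2-2p}}.$$

Substituting this into (15) yields

$$(tM)^{2-p}\le\frac{144m}{p(1-p)^2\mu^2}\,M^{1-p}t^{2-2p}=M^{2-p}t^{2-2p}.$$

Thus $t^p\le1$, a contradiction.

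3) The function $G(x(w))$ is definable, and it is $C^2$ because $2/p>2$. The initial point lies in the open set $\{w:G(x(w))<\mu/p+2\mu\}$. This set is bounded, since $\sum_ix_i\le2$ on it. Each solution starting there stays in a compact sublevel set inside it.

By Proposition 2.2, almost every such solution converges to a critical point with positive semidefinite Hessian. Where $w_i\ne0$, $x_i$ is a local coordinate, so the limit passes the second-order test. Part 2) applies. ■

The function $\varphi$ in 2) is one of the penalty shapes listed in [1], applied here to the whole sum. The next result shows that the choice of smoothing matters. The eigenvalues in [1] are smoothed by exponentials, which for (14) corresponds to

$$\Phi^{\exp}(Z)=\mu\log\operatorname{tr}\big(e^{Z/\mu}+e^{-Z/\mu}\big).$$

For $\mu=0$, we set $\Phi^{\exp}(Z)=\|Z\|$.

*Proposition 3.2:* Fix $p\in(0,1)$ and an integer $q\ge2$, and let $m$ be a sufficiently large multiple of $q$. In (14), use $\Phi^{\exp}$ and $\varphi(z)=\beta\alpha z/(1+\alpha z)$. For every $\mu\in[0,1/2]$, $\beta\in(0,1]$, and $\alpha>0$, there are rank-one data $A_i$, a vector $\bar x\ge0$ with $Y(\bar x)=I$, and a local minimizer $x$ with $G(x)\le G(\bar x)$, such that

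$$Y(x)\text{ is singular}\qquad\text{or}\qquad\|x\|_0=(q+1)m/2.$$

*Proof:* See Appendix B. ■

Since $q$ is arbitrary, no parameters in these ranges give the conclusion (16) with $O(m)$ weights for exponential smoothing or for the unsmoothed model.

## IV. Applications

Each statement below follows from Corollary 3.1 and holds for almost every admissible initial state.

### A. Optimizing Condition Number

Take both cones to be the positive semidefinite cone, with $e_j=I$ and $a_i=b_i=Q_i$. In case (O), the limit of (6) attains (2) with at most $N$ nonzero weights. In case (B), which includes the test problem of [1], it attains (2) with all but $N$ weights equal to $0$ or $1$. Evaluating the right-hand side of (6) requires two matrix inversions and $O(n)$ matrix sums and inner products.

For a connected graph on $m+1$ vertices, let the $Q_i$ be the edge Laplacians on the complement of the constant vector, and let $e_j=\sum_iQ_i$. Then $f^*=1$ in case (O), and the limit is a twice-Ramanujan spectral sparsifier up to scaling.

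### B. Selection of Measurements

Let $v_1,\dots,v_n$ span $\mathbb R^m$. In case (O), take $K_1=\mathbb R_+$, $a_i=e_1=1$, $b_i=v_iv_i^T$, and $e_2=I$. Problem (3) is then the E-optimal design problem. For $N>m$, the normalized limit uses at most $N$ measurements. Its smallest eigenvalue is at least $((\sqrt N-\sqrt m)/(\sqrt N+1))^2$ times the optimum.

### C. Sparse Signal Approximation

Suppose that $y$ lies in the convex hull of $v_1,\dots,v_n$ and $\|v_i-y\|\le1$. In case (O), use the second-order cone, which has an analytic $2$-barrier. Take $a_i=b_i=(1,v_i-y)$ and $e_j=(1,0)$, so that $f^*=1$. For $N\ge3$, the normalized limit is a convex combination of at most $N$ of the $v_i$. Its distance from $y$ is at most

$$\frac{\Gamma^2-1}{\Gamma^2+1}\le\sqrt{\frac8N},$$

independently of the dimension.

## V. Conclusion

For sparse condition number minimization and its conic extensions, every second-order stationary point of one explicit energy attains the twice-Ramanujan bound. The corresponding network converges to such a point from almost every admissible initial state. For the $l_p$ penalty on matrix sums, the same order of sparsity is reached from almost every accurate start, provided that the smoothing is matched to $p$.

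These results concern networks with a fixed positive smoothing level, not the vanishing schedule of [1]. They describe limits, and we have not proved a bound on the settling time.

## Appendix A
## Proof of Proposition 3.1

The expression in (13) has a positive second derivative in $u$ and tends to $\infty$ at both ends of its domain. So its minimizer $u$ is a smooth function of $Z$. Definability follows because eigenvalues, real powers, and minimization are definable.

1) Choosing $u=\|Z\|+\mu$ gives $\Phi(Z)\le\|Z\|+\mu+\mu/r=\|Z\|+\mu/p$.

Now let $u=\mu v$ be the minimizer. By the convexity of $s\mapsto s^{-r}$ and the inequality $v^{-r}\ge1-r\log v$,

$$\Phi(Z)\ge\mu\Big(v+\frac{v^{-r}}r\Big)\ge\frac\mu p+\mu(v-1-\log v).$$

The hypothesis thus gives $v-\log v\le3$. Hence $v<5$ and $\|Z\|<u<5\mu$.

2) Put $k=r+1=1/(1-p)$ and $W_\pm=\mu^k(uI\mp Z)^{-k}$. Stationarity in $u$ says that $W=W_++W_-$ has trace $2m$.

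Freezing $u$ gives an upper bound for $\Phi$ that touches it at $Z$. It therefore suffices to bound the second derivative with $u$ fixed.

Let $S=uI\mp Z$ have eigenvalues $s_j$, and write $A$ in an eigenbasis of $S$. By the Daleckii–Krein formula [24, Sec. V.3], the second derivative of $r^{-1}\operatorname{tr}S^{-r}$ in the direction $A$ is

$$\sum_{j,l}\frac{s_j^{-k}-s_l^{-k}}{s_l-s_j}\,A_{jl}^2,$$

with the limiting value when $s_j=s_l$.

If $s_j\le s_l$, the quotient is at most $ks_j^{-k}s_l^{-1}$, because $1-t^k\le k(1-t)$ on $[0,1]$. Also $A_{jl}^2\le A_{jj}A_{ll}$. The sum is therefore at most $2k\operatorname{tr}(S^{-k}A)\operatorname{tr}(S^{-1}A)$.

Multiply by $\mu^k/(2m)$ and apply Jensen's inequality with the weights $A_{jj}/m$. The result is at most

$$\frac k{m\mu}\operatorname{tr}(W_\pm A)\operatorname{tr}(W_\pm^{1-p}A)\le\frac{km}\mu\Big(\frac{\operatorname{tr}W_\pm A}m\Big)^{2-p}.$$

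Adding the two bounds proves the claim, since $2-p\ge1$. ■

## Appendix B
## Proof of Proposition 3.2

Put $\gamma=\beta/(1+\alpha m^{1-p})=\beta-\varphi(m^{1-p})$ and $c_0=1/(25(q+1))$. In this proof, $\mathbf u_j$ denotes a coordinate vector.

*Case 1: $\mu\gamma<c_0$.* Identify $\mathbb R^m$ with $m/q$ orthogonal copies of the zero-sum hyperplane in $\mathbb R^{q+1}$. In each copy, take the matrices $\frac m2(\mathbf u_j-\mathbf u_l)(\mathbf u_j-\mathbf u_l)^T$ with $j<l$. There are $n=(q+1)m/2$ matrices, and $\bar x=(1/n,\dots,1/n)$ satisfies $Y(\bar x)=I$. The off-diagonal entries show that

$$\|Y(\delta)\|_F^2\ge\tfrac12m^2\|\delta\|^2\qquad(\delta\in\mathbb R^n). \tag{17}$$

At $x=t\bar x$ with $1/2\le t\le1$, we have $z=t^pn^{1-p}\ge m^{1-p}/2$. Hence $\theta:=z\varphi'(z)\le\min\{1/4,2\gamma\}$. Each partial derivative of the penalty equals $p\theta/t$. Since $z|\varphi''|\le2\varphi'$, the Hessian of the penalty is bounded below by

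$$-\big(p(1-p)+2p^2\big)\frac{\theta n}{t^2}\,I\succeq-16\gamma n\,I.$$

If $\mu=0$, then $|\sum_i\delta_i|\le\|Y(\delta)\|$ gives

$$G(\bar x+\delta)-G(\bar x)\ge\tfrac34\|Y(\delta)\|-O(\|\delta\|^2).$$

By (17), $\bar x$ itself is a local minimizer.

If $\mu>0$, the derivative of $G(t\bar x)$ is $p\theta/t-\tanh((1-t)/\mu)$. It is negative at $t=1/2$ and positive at $t=1$. So the minimum over $[1/2,1]$ is attained at an interior point $t$, where

$$\tau:=\tanh\frac{1-t}\mu=\frac{p\theta}t\le\frac12.$$

Each partial derivative of the first term of $G$ equals $-\tau$, so the full gradient vanishes at $t\bar x$. By (17), the second derivative of this term in the direction $\delta$ is

$$\frac1\mu\Big[\frac{\|Y(\delta)\|_F^2}m-\tau^2\Big(\frac{\operatorname{tr}Y(\delta)}m\Big)^2\Big]\ge\frac{3m}{8\mu}\|\delta\|^2.$$

Since $16\gamma n<8m/(25\mu)<3m/(8\mu)$, the point $t\bar x$ is a strict local minimizer. It has $n$ nonzero entries, and $G(t\bar x)\le G(\bar x)$.

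*Case 2: $\mu\gamma\ge c_0$.* Then $\mu\ge c_0$ and $\gamma\ge c_0$. Take $R$ copies of each matrix $m\mathbf u_j\mathbf u_j^T$, $1\le j\le m$, and let $\bar x$ be uniform with $Y(\bar x)=I$. As $R\to\infty$, $G(\bar x)\to\mu\log(2m)+\beta$.

Let the index set $T$ contain one copy for each $j<m$. The vector with entries $1/m$ on $T$ and zero elsewhere has energy at most

$$\mu\log(2m)+\frac{\cosh(1/c_0)}m+\beta-c_0.$$

For $m>\cosh(1/c_0)/c_0$ and large $R$, this is less than $G(\bar x)$.

Let $x$ minimize the coercive function $G$ among nonnegative vectors supported in $T$. Then $G(x)<G(\bar x)$ and $Y(x)$ is singular. For $x'\ge0$ near $x$, let $x'_T$ be its restriction to $T$. There are constants $C_1,C_2>0$ such that

$$G(x')\ge G(x'_T)+\sum_{i\notin T}\big(C_1(x'_i)^p-C_2x'_i\big)\ge G(x'_T)\ge G(x).$$

Thus $x$ is a local minimizer on $\mathbb R^n_+$. ■
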